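# Characterizing the linear terms which make a function pseudoconvex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g$ be a $C^1$ function on an open convex subset of $\mathbb{R}^n$, $n\ge2$. Let $P$ and $Q$ be the sets of vectors $a$ for which $a^Tx+g(x)$ is pseudoconvex and quasiconvex, respectively. We determine all the pairs $(P,Q)$ which can occur. The set $Q$ can be any closed set which is seen within a double cone from every outside point, $Q\setminus P$ can be any set of corners of $Q$, and there are no other possibilities. For $C^\infty$ functions the answer changes: if $Q$ contains three non-collinear points, then $P=Q$. This fails in the class $C^r$ for every finite $r$. Every possible $Q$ is attained, with $P=Q$, by a real analytic function.

**JEL classification:** C61

**AMS classification:** 26B25, 90C32

**Keywords:** Pseudoconvexity, Quasiconvexity, Linear perturbations, Generalized fractional functions

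## I. Introduction

Adding a linear function preserves convexity, but it may create or destroy pseudoconvexity. Carosi and Martein [6] analyze this effect for

$$a^Tx+\frac{c^Tx+c_0}{(d^Tx+d_0)^p}\tag{1}$$

on the nonnegative orthant (for $p=1$, see [5]). If the ratio is kept fixed, with $c,d$ linearly independent, their conditions have a simple shape as conditions on $a$. On the open orthant the admissible vectors form two disjoint convex sets. For positive $c$, at most one of these vectors is lost on the closed orthant, and that vector is a vertex. This suggests asking which sets of linear terms can make a function pseudoconvex, and how they can differ from the sets which make it quasiconvex.

Earlier work on linear perturbations prescribes a set of a special form. Quasiconvexity under all linear perturbations implies convexity [7], and on open convex sets a line of perturbations is enough [9]. Quasiconvexity under a ball of perturbations defines the stable, or robustly, quasiconvex functions (see [12, 4]), whose critical points are global minimum points. To our knowledge, the possible shapes of the whole set of admissible perturbations have not been described.

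In this paper we give this description for $C^1$ functions on any open convex subset of $\mathbb{R}^n$, $n\ge2$ (Theorem 18). The features found in [6] turn out to be general: the connected components are convex, and the two notions can differ only at corners, of which there are at most countably many. The number of components, on the other hand, is unrestricted. For $C^\infty$ functions on such sets we prove that three non-collinear quasiconvex perturbations are all pseudoconvex (Theorem 8), so that the ball in [12] can be replaced by three points. No finite order of smoothness is enough for this conclusion. Finally, we realize every possible set by an analytic function and, approximately and on compact domains, by a sum of ratios of the form appearing in (1).

## II. Statement of the problem and preliminaries

Throughout, $n\ge2$ and $X\subseteq\mathbb{R}^n$ is nonempty, open and convex. We write

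$$g^a(x)=g(x)+a^Tx,\qquad f_v=v^T\nabla f,\qquad f_{vv}=v^T\nabla^2f\,v,\qquad s_+=\max\{s,0\}.$$

A function $f$ is quasiconvex if its sublevel sets are convex. It is pseudoconvex if $f(y)<f(x)$ implies $\nabla f(x)^T(y-x)<0$.

**Definition 1** *For $g\in C^1(X)$, set*
$$P(g)=\{a: g^a\text{ is pseudoconvex on }X\},\qquad Q(g)=\{a: g^a\text{ is quasiconvex on }X\}.$$

We use the following classical facts (see [8]).

**Theorem 2** *Let $f\in C^1(X)$.*

*i) If $f$ is quasiconvex and $f(y)\le f(x)$, then $\nabla f(x)^T(y-x)\le0$.*

*ii) If $f$ is quasiconvex, is $C^2$ near $x$, and $f_v(x)=0$, then $f_{vv}(x)\ge0$.*

*iii) $f$ is pseudoconvex if and only if it is quasiconvex and every critical point is a global minimum point.*

**Example 3** Let $g$ be the ratio in (1) on $X=\operatorname{int}\mathbb{R}^n_+$, with $d\in\operatorname{int}\mathbb{R}^n_+$, $d_0>0$, $p>0$, $p\ne1$ and $\operatorname{rank}[c,d]=2$. Put

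$$h(x)=(1-p)g(x)+(p+1)\alpha_1(c^Tx+c_0)+2\alpha_2(d^Tx+d_0).$$

Theorems 3, 11 and 12 of [6] give $P(g)=P^+\cup P^-$, where

$$P^+=\{\alpha_1c+\alpha_2d:\ \alpha_1\ge0,\ h\ge0\text{ on }X\},$$
$$P^-=\{\alpha_1c+\alpha_2d:\ \alpha_1\le-d_0^{-p},\ h\le0\text{ on }X\}.$$

Both sets are convex, since $h$ is affine in $(\alpha_1,\alpha_2)$. Both are two-dimensional, since the condition on $h$ holds when $\pm\alpha_2$ is large. The Hessian of $g$ is everywhere indefinite, so a quasiconvex $g^a$ has no critical point in $X$. Hence $Q(g)=P(g)$.

By a *circular cone* we mean a set

$$K(e,\kappa)=\{b: e^Tb\ge\kappa|b|\},\qquad |e|=1,\quad 0<\kappa<1.$$

**Definition 4** *Let $A\subseteq\mathbb{R}^n$.*

*i) $A$ is biconical if it is closed and, for every $a\notin A$, there is a circular cone $K$ with $A-a\subseteq K\cup(-K)$.*

*ii) A point $a\in A$ is a corner of $A$ if there are a circular cone $K$ and $\eta>0$ such that every $b\in A-a$ either belongs to $K$, or belongs to $-K$ and satisfies $|b|\ge\eta$.*

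A compact set is biconical exactly when its complement is a union of hyperplanes. For instance, finite sets and compact convex sets are biconical. The corners of a polytope are its vertices, and every point of a finite set is a corner.

Our first result gives necessary conditions on $P(g)$ and $Q(g)$.

**Theorem 5** *Let $g\in C^1(X)$. Then $Q(g)$ is biconical and every point of $Q(g)\setminus P(g)$ is a corner of $Q(g)$.*

**Proof** Pointwise limits preserve quasiconvexity, so $Q(g)$ is closed. Replacing $g$ by $g^a$, we may assume that the point under consideration is $a=0$. Note that, as $v$ ranges over the ball $|v-e|\le\kappa$, the number $b^Tv$ fills the interval

$$I(b)=[\,e^Tb-\kappa|b|,\ e^Tb+\kappa|b|\,].$$

Suppose $0\notin Q(g)$. There are $x$, a unit vector $e$ and $\lambda,\mu>0$ such that

$$g(x)>\max\{g(x-\lambda v),\,g(x+\mu v)\}$$

for $v=e$. By continuity, this holds for $|v-e|\le\kappa$, with some $\kappa\in(0,1)$. If $b^Tv=0$ for such a $v$, the same inequality holds for $g^b$, and $b\notin Q(g)$. Thus $b\in Q(g)$ implies $0\notin I(b)$, that is, $|e^Tb|>\kappa|b|$.

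Suppose now $0\in Q(g)\setminus P(g)$. Then $g$ has a critical point $x$ which is not a minimum point. So there are a unit vector $e$, $\kappa\in(0,1)$ and $\lambda,\eta>0$ with

$$g(x-\lambda v)\le g(x)-\lambda\eta\qquad\text{for }|v-e|\le\kappa.$$

If $-\eta<b^Tv<0$ for such a $v$, then $g^b(x-\lambda v)<g^b(x)$ and $\nabla g^b(x)^T(-\lambda v)>0$. By Theorem 2 i), $b\notin Q(g)$. Hence, for $b\in Q(g)$, the interval $I(b)$ misses $(-\eta,0)$. This means that either $e^Tb\ge\kappa|b|$ or $e^Tb\le-\kappa|b|-\eta$. Therefore $0$ is a corner. □

**Corollary 6** *Every set has at most countably many corners. For $g\in C^1(X)$, the set $Q(g)\setminus P(g)$ is at most countable, and all connected components of $Q(g)$ and of $P(g)$ are convex.*

**Proof** Let $a$ be a corner of $A$, with data $K(e,\kappa)$ and $\eta$. Take a rational vector $w$ with $|w-e|<\kappa$, and a rational open ball $V\ni a$ contained in $\{b:|b-a|<\eta\}$. Then $a$ is the unique minimum point of $w^Tb$ on $A\cap V$. So $(w,V)$ determines $a$, and the first two assertions follow.

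For components we use the usual argument for linearly convex sets (compare [2]). Every $a\notin Q(g)$ lies on a hyperplane which misses $Q(g)$. A connected subset of $Q(g)$ lies strictly on one side of it, so its convex hull does not contain $a$. Thus every component of $Q(g)$ is convex. A corner is not interior to any segment of $Q(g)$, so removing corners from a component leaves a convex set. □

Section III shows that $C^\infty$ functions obey a further restriction. Sections IV and V show that $C^1$ functions do not.

## III. Case $g\in C^\infty(X)$

We first show that two independent quasiconvex perturbations prevent a function from being flat at the vertex of a cone on which it is negative. The idea is that of the boundary point lemma for elliptic operators in cones [10, 11]. Write $x=(t,z)\in\mathbb{R}\times\mathbb{R}^{n-1}$ and, for $M,\delta>0$, let

$$\Gamma=\{(t,z):0\le t\le\delta,\ M|z|^2\le t^2\}.$$

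**Lemma 7** *Let $f\in C^2(X)$, $\Gamma\subset X$, $f(0)=0$, $\nabla f(0)=0$ and $f<0$ on $\Gamma\setminus\{0\}$. Assume that $f^{b_1}$ and $f^{b_2}$ are quasiconvex, with $b_1,b_2$ linearly independent. Then there are $\epsilon>0$ and an integer $k$ such that $f(t,0)\le-\epsilon t^{2k}$ for all small $t>0$.*

**Proof** Decrease $\delta$ so that $\nabla f(x)+b_1$ and $\nabla f(x)+b_2$ are independent for $x\in\Gamma$. By Theorem 2 ii), $\nabla^2f(x)$ is positive semidefinite on the two hyperplanes orthogonal to these vectors.

A unit vector cannot have zero projection on both hyperplanes. By compactness, one of its two projections has length at least some fixed $\theta>0$. Hence, for every $x\in\Gamma$ and $\xi\in\mathbb{R}^n$, there is a unit vector $v$ with

$$f_{vv}(x)\ge0,\qquad|\xi^Tv|\ge\theta|\xi|.\tag{2}$$

Let $q=t^2-M|z|^2$, and choose $k\ge2$ with $4(k-1)\theta^2>2M$. On $\Gamma$ we have $|\nabla q|^2\ge4q$ and $q_{vv}\ge-2M$. At an interior point of $\Gamma$, choose $v$ as in (2) for $\xi=\nabla q$. Then

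$$(q^k)_{vv}=k(k-1)q^{k-2}q_v^2+kq^{k-1}q_{vv}\ge kq^{k-1}\big[4(k-1)\theta^2-2M\big]>0.$$

Consequently $f+\epsilon q^k$ has no maximum point in $\operatorname{int}\Gamma$, for any $\epsilon>0$. It is nonpositive on the lateral boundary, where $q=0$. For small $\epsilon$ it is also nonpositive on the base $t=\delta$. So $f\le-\epsilon q^k$ on $\Gamma$. □

**Theorem 8** *Let $g\in C^\infty(X)$. If $Q(g)$ contains three non-collinear points, then $P(g)=Q(g)$.*

**Proof** Suppose that $a\in Q(g)\setminus P(g)$, and set $f=g^a$. There are independent vectors $b_1,b_2\in Q(g)-a$. There are also a critical point $x^0$ of $f$ and a point $y$ with $f(y)<f(x^0)$.

Let $x^1$ be the point of $[x^0,y]$ nearest to $y$ at which $f=f(x^0)$. We claim that $x^1$ is critical. If $x^1\ne x^0$, quasiconvexity makes $f$ constant on $[x^0,x^1]$, so $\nabla f(x^1)^T(y-x^1)=0$. By Theorem 2 i), $\nabla f(x^1)^T(y'-x^1)\le0$ for all $y'$ near $y$. Hence $\nabla f(x^1)=0$.

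The point $x^1$ lies on the boundary of the open convex set $\{f<f(x^1)\}$. After a rigid motion and the subtraction of a constant, we may therefore assume that $x^1=0$ and that Lemma 7 applies. So the Taylor series of $f$ at $0$ is not zero. Let $\Phi$ be its first nonzero homogeneous term, of degree $m\ge2$.

The polynomial $\Phi(x)=\lim_{\lambda\downarrow0}\lambda^{-m}f(\lambda x)$ is quasiconvex on $\mathbb{R}^n$ and nonpositive on $\Gamma$. Since $\Gamma$ has interior points, $\Phi(w)<0$ for some $w$. If $m$ were even, we would get

$$0=\Phi(0)\le\max\{\Phi(w),\Phi(-w)\}<0.$$

Thus $m$ is odd and $m\ge3$. (For the role of parity in quasiconvex polynomials, see [1].)

Fix $x$, $i\in\{1,2\}$ and $v\perp b_i$. Let $v_\lambda$ be the projection of $v$ on the hyperplane orthogonal to $\nabla f(\lambda x)+b_i$. Then $v_\lambda\to v$ as $\lambda\downarrow0$, and Theorem 2 ii) gives

$$\Phi_{vv}(x)=\lim_{\lambda\downarrow0}\lambda^{2-m}\,v_\lambda^T\nabla^2f(\lambda x)\,v_\lambda\ge0.$$

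But $\Phi_{vv}$ is an odd function of $x$, so it vanishes identically. Hence $\Phi$ is affine on every hyperplane $b_i^Tx=\text{const}$.

Use linear coordinates with $y_1=b_1^Tx$ and $y_2=b_2^Tx$. Each monomial of $\Phi$ has degree at most one in the variables other than $y_1$, and degree at most one in the variables other than $y_2$. Its total degree is then at most two, which contradicts $m\ge3$. □

The next example shows that infinitely many collinear points are not enough.

**Example 9** Let $g(x)=x_1^2/2-2\cos x_1$ on $\mathbb{R}^n$. Put $\psi(t)=t+2\sin t$ and $t_j=2\pi/3+2\pi j$, $j\in\mathbb{Z}$. The function $\psi-\psi(t_j)$ changes sign exactly once, from negative to positive, and does so to the right of its double zero $t_j$. So $g(x)-\psi(t_j)x_1$ is quasiconvex and has critical points which are not minimum points. Thus $Q(g)\setminus P(g)$ is infinite.

**Remark 10** The openness of $X$ is also needed. In Example 29 of [6], the ratio $g$ is analytic near the closed orthant, and $g^a$ is quasiconvex there for all $a$ in the two-dimensional set $P^-$. Nevertheless, for $a=-\nabla g(0)\in P^-$, the origin is a critical point and not a minimum point. The second part of the proof of Theorem 5 applies to boundary critical points as well, and explains why this exceptional vector is a vertex of $P^-$.

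## IV. Prescribing the linear terms

Fix a nonempty biconical set $A$. We shall start from a convex function and modify it repeatedly. Each modification will exclude some unwanted linear terms, while keeping all those in $A$ quasiconvex.

### IV.A. A second order condition

The following condition is a version of $r$-convexity [3] which is uniform over $A$.

**Definition 11** *A $C^2$ function $f$ is $A$-regular on an open set $V$ if, for every compact $L\subset V$, there is $C>0$ such that*

$$f_{vv}(x)+C\big(f_v(x)+b^Tv\big)^2\ge\frac1C\qquad\text{for all }x\in L,\ b\in A,\ |v|=1.\tag{3}$$

Inequality (3) persists when $C$ increases, so $A$-regularity is a local property. It holds whenever the Hessian is positive definite.

**Lemma 12** *i) Let $g\in C^2(X)$ be $A$-regular outside a finite set $Z$, and let $b\in A$. Then $g^b$ is quasiconvex, and its critical points outside $Z$ are global minimum points.*

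*ii) A function $f\in C^2(V)$ is $A$-regular if, whenever $x\in V$, $|v|=1$ and $f_{vv}(x)\le0$,*

$$\inf_{b\in A}\frac{|f_v(x)+b^Tv|}{1+|b|}>0.\tag{4}$$

**Proof** i) On any segment missing $Z$, the function $\exp(Cg^b)$ is convex for a suitable $C$. Since $n\ge2$, every segment is a limit of such segments, so $g^b$ is quasiconvex. If $x\notin Z$ is critical, then $g^b(y)\ge g^b(x)$ whenever $[x,y]$ misses $Z$. These points $y$ are dense in $X$.

ii) Otherwise, on some compact set, (3) fails with $C=j$ at a triple $(x^j,v^j,b^j)$, for every $j$. Pass to a subsequence with $x^j\to x$ and $v^j\to v$. Then $f_{vv}(x)\le0$ and $f_{v^j}(x^j)+(b^j)^Tv^j\to0$. It follows that $|f_v(x)+(b^j)^Tv|=o(1+|b^j|)$, contrary to (4). □

### IV.B. Two local models

Points outside $A$ will be excluded by indefinite quadratic forms. For corners we need the following function. It has a non-minimal critical point, and its directions of nonpositive curvature stay close to a single axis.

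**Lemma 13** *Let $r\ge2$ be an integer, $|e|=1$ and $\tau>0$. There is a $C^r$ function $F$ near $0$, with $F(0)=0$ and $\nabla F(0)=0$, such that:*

*i) arbitrarily near $0$ there are points $y$ where $F(y)<0$ and $\nabla^2F(y)$ is not positive semidefinite;*

*ii) if $x\ne0$, $|v|=1$ and $F_{vv}(x)\le0$, then one of the vectors $w=\pm v$ satisfies $|w-e|\le\tau$ and $F_w(x)>0$.*

**Proof** Write $x=(t,z)$, put $m=r+1$ and $N=2m$, and define

$$u(x)=\tfrac12|x|+|x|^2-t,\qquad F=u_+^m+u\,t_+^N.$$

Away from $0$, $F$ is $C^r$, and its derivatives of order $j\le r$ are $O(|x|^{m-j})$. So $F$ is $C^r$ near $0$, and these derivatives vanish at $0$. For small $t>0$, $F(t,0)=t^{N+2}-\frac12t^{N+1}$ is negative and has negative second derivative. This proves i).

Put $W=mu_+^{m-1}+t_+^N$, which is positive for $x\ne0$. We work in a ball around $0$ on which $|x|\le1/4$ and $N^2W^{1/(m(m-1))}<1$. For $x\ne0$ and a unit vector $v$ with first coordinate $v_1\ge0$, we have

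$$F_v=Wu_v+Nu\,t_+^{N-1}v_1,$$
$$F_{vv}\ge Wu_{vv}+2Nt_+^{N-1}v_1u_v+N(N-1)u\,t_+^{N-2}v_1^2,\tag{5}$$
$$|u_v|\le2,\qquad u_{vv}=2+\frac{\operatorname{dist}(x/|x|,\mathbb{R}v)^2}{2|x|}.$$

Let $\sigma=1/(3000N)$. We claim that

$$F_{vv}(x)\le0\quad\Longrightarrow\quad F_v(x)<0\ \text{ and }\ v_1>\sigma.\tag{6}$$

If $t\le0$, then $F_{vv}\ge2W>0$. So let $t>0$.

*Case $F_v\ge0$.* Here $u_v\ge-Nut^{N-1}v_1/W$, and (5) gives

$$F_{vv}\ge2W-\frac{2N^2ut^{2N-2}v_1^2}{W}+N(N-1)ut^{N-2}v_1^2.$$

If $u\le0$, then $W=t^N$, and the right side equals $2W-N(N+1)ut^{N-2}v_1^2>0$. If $u>0$, then $u\le W^{1/(m-1)}$ and $t\le W^{1/N}$. Hence

$$N^2ut^{2N-2}\le N^2W^{2+1/(m(m-1))}<W^2,$$

and again $F_{vv}>0$.

*Case $v_1\le\sigma$.* Since $u\ge-t$ and $N\sigma\le1$, (5) gives

$$F_{vv}\ge Wu_{vv}-5N\sigma t^{N-1}=Wu_{vv}-t^{N-1}/600.$$

If $t\le|x|/4$, then $u\ge t$, so $Wu_{vv}\ge2t^{m-1}\ge2t^{N-1}$. If $t>|x|/4$, comparing first coordinates gives $\operatorname{dist}(x/|x|,\mathbb{R}v)\ge\frac14-\sigma\ge\frac18$. Then

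$$Wu_{vv}\ge\frac{t^N}{128|x|}\ge\frac{t^{N-1}}{512}.$$

In both situations $F_{vv}>0$, and (6) is proved.

Now replace $F(t,z)$ by $F(t,\Lambda z)$. By (6), a unit direction $v=(v_1,v')$ with $v_1\ge0$ and nonpositive second derivative satisfies $v_1>\sigma\Lambda|v'|$ and has negative first derivative. For large $\Lambda$, this is ii) with $e=(-1,0,\dots,0)$. An orthogonal change of variables gives any prescribed $e$. □

**Definition 14** *Let $a$ be a point outside $A$ or a corner of $A$, and let $K(e,\kappa)$ be a cone as in Definition 4. A model for $a$ is the following function $F$.*

*i) If $a\notin A$, then $F(x)=\frac12\big(|x|^2-(1+\nu)(e^Tx)^2\big)$. Here $\nu>0$ is so small that every unit vector $v$ with $F_{vv}\le0$ is within $\kappa/2$ of $e$ or of $-e$.*

*ii) If $a$ is a corner, then $F$ is given by Lemma 13 with $\tau=\kappa/2$.*

**Lemma 15** *Let $F$ be a model for $a$, and let $R>0$. For all small $\lambda>0$, the function $G(x)=F(\lambda x)-a^Tx$ is $A$-regular on $\{0<|x|<R\}$. If $a\notin A$, it is $A$-regular on $\{|x|<R\}$.*

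**Proof** Let $\eta=\operatorname{dist}(a,A)$ if $a\notin A$, and let $\eta$ be as in Definition 4 otherwise. Take $\lambda$ so small that $F(\lambda x)$ is defined and $\lambda|\nabla F(\lambda x)|\le\kappa\eta/4$ for $|x|<R$.

Let $x$ be in the stated set, $|v|=1$ and $G_{vv}(x)\le0$. Choose the sign of $v$ so that $|v-e|\le\kappa/2$ and, for a corner, $F_v(\lambda x)>0$. For $b\in A$ and $\beta=b-a$,

$$G_v(x)+b^Tv=\lambda F_v(\lambda x)+\beta^Tv.\tag{7}$$

We have $|\beta^Tv|\ge\kappa|\beta|/2$. So, if $|\beta|\ge\eta$, the absolute value of (7) is at least $\kappa|\beta|/4$. If $|\beta|<\eta$, then $a$ is a corner and $\beta\in K(e,\kappa)$, so (7) is at least $\lambda F_v(\lambda x)>0$. Thus (4) holds. □

The whole complement of $A$ can be excluded by models at points which tend to infinity.

**Lemma 16** *There are points $a_k\notin A$, models $F_k$ for them, and closed balls $D_k\subset\mathbb{R}^n\setminus A$, forming a finite or countable family, such that:*

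*i) the interiors of the $D_k$ cover $\mathbb{R}^n\setminus A$;*

*ii) for $b\in D_k$, we have $b\ne a_k$, and $\nabla^2F_k$ is not positive semidefinite on $(b-a_k)^\perp$;*

*iii) $|a_k|\to\infty$ if the family is infinite.*

**Proof** Let $b_0\notin A$, with cone $K(e,\kappa)$, and let $\rho=\operatorname{dist}(b_0,A)$. Choose $a\ne b_0$ with $e^T(a-b_0)=0$. Since $n\ge2$, $|a|$ can be as large as we wish. For $b\in A$,

$$|e^T(b-a)|\ge\kappa|b-b_0|\ge\frac{\kappa\rho}{\rho+|a-b_0|}\,|b-a|.$$

The first inequality shows that $a\notin A$, and the second that $a$ has a model $F$ with the same axis $e$. Now $F_{ee}<0$ and $e\perp b_0-a$. So ii) holds for $b_0$ and, by continuity, on a small closed ball around $b_0$.

Write $\mathbb{R}^n\setminus A$ as a countable union of compact sets. Cover the $j$-th of them by the interiors of finitely many such balls, chosen with $|a|\ge j$. □

### IV.C. Inserting a model

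We glue by a regularized maximum, as is customary for plurisubharmonic functions (compare [13]). The transition has to be sharp enough to preserve (3).

Let $\omega(s)=0$ for $s\le-1$, $\omega(s)=1$ for $s\ge1$, and $\omega(s)=[1+\exp(-s/(1-s^2))]^{-1}$ for $|s|<1$. Then $\omega\in C^\infty$, $\omega(-s)=1-\omega(s)$ and $\omega'\ge\omega(1-\omega)$. For $\gamma>0$, the function $\chi_\gamma(s)=\int_{-\infty}^s\omega(t/\gamma)\,dt$ is therefore smooth and convex, and

$$\chi_\gamma(s)=s_+\ \text{ for }|s|\ge\gamma,\qquad0\le\chi_\gamma'\le1,\qquad\chi_\gamma''\ge\gamma^{-1}\chi_\gamma'(1-\chi_\gamma').\tag{8}$$

**Lemma 17** *Let $g\in C^r(X)$, $r\ge2$, be $A$-regular outside a finite set $Z$, and let $F$ be a $C^r$ model for $a$. Assume that $g^a$ has compact sublevel sets, and let $\bar x$ be a minimum point of $g^a$. Let $Y\supseteq Z$ be a compact subset of $X$ containing no minimum point of $g^a$, and let $\delta>0$. Then there are a compact set $U\subset X\setminus Y$ containing $\bar x$ and a function $\tilde g\in C^r(X)$ such that:*

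*i) $\tilde g=g$ outside $U$, while $g\le\tilde g\le g+\delta$ and $|\nabla\tilde g-\nabla g|\le\delta$ on $X$;*

*ii) $g^a\le\min g^a+\delta$ and $|\nabla g^a|\le\delta$ on $U$;*

*iii) near $\bar x$, $\tilde g^a(x)=\text{const}+F(\lambda(x-\bar x))$ for some $\lambda>0$;*

*iv) $\tilde g$ is $A$-regular outside $Z\cup\{\bar x\}$, and outside $Z$ if $a\notin A$.*

*If $g$ is $C^\infty$ and $a\notin A$, then $\tilde g$ is $C^\infty$.*

**Proof** Let $\mu=\min g^a$ and $U=\{g^a\le\mu+4\epsilon\}$. As $\epsilon\downarrow0$, these compact sets decrease to the set of minimum points. So we can fix $\epsilon\le\delta/4$ with $U\cap Y=\emptyset$ and $|\nabla g^a|\le\delta/2$ on $U$. This gives ii). Put

$$G(x)=\mu+2\epsilon+F(\lambda(x-\bar x))-a^Tx.$$

Take $\lambda$ so small that Lemma 15 applies on a ball around $\bar x$ containing $U$, and that $|G^a-\mu-2\epsilon|\le\epsilon$ and $|\nabla G^a|\le\delta/2$ on $U$. Then

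$$G-g\le3\epsilon\ \text{ on }U,\qquad G-g\le-\epsilon\ \text{ on }\partial U,\qquad G(\bar x)-g(\bar x)=2\epsilon.$$

The compact set $T=\{x\in U:|G-g|\le\epsilon/2\}$ misses $Z\cup\{\bar x\}$. Hence (3) holds on $T$ for both $g$ and $G$, with a common constant $C$. Let $\gamma=\min\{\epsilon/4,1/C\}$ and $\chi=\chi_\gamma$, and define

$$\tilde g=g+\chi(G-g)\ \text{ on }U,\qquad\tilde g=g\ \text{ outside }U.$$

The two formulas agree near $\partial U$. The smoothness assertions, i) and iii) follow from (8).

Every point has a neighbourhood which either lies in $T$, or on which $\tilde g$ coincides with $g$ or with $G$. So iv) needs checking only on $T$. For $b\in A$ and $|v|=1$, set $\theta=\chi'(G-g)$, $\xi=g_v+b^Tv$ and $\zeta=G_v+b^Tv$. Then $\tilde g_v+b^Tv=(1-\theta)\xi+\theta\zeta$, and

$$\begin{aligned}\tilde g_{vv}&=(1-\theta)g_{vv}+\theta G_{vv}+\chi''(G-g)\,(\zeta-\xi)^2\\&\ge\frac1C-C\big[(1-\theta)\xi^2+\theta\zeta^2\big]+C\theta(1-\theta)(\zeta-\xi)^2\\&=\frac1C-C\big((1-\theta)\xi+\theta\zeta\big)^2.\end{aligned}$$

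This is (3) for $\tilde g$. □

## V. The characterization

### V.A. Case of finite smoothness

We can now prove the main theorem.

**Theorem 18** *Let $B\subseteq A\subseteq\mathbb{R}^n$. There exists $g\in C^1(X)$ with $P(g)=B$ and $Q(g)=A$ if and only if:*

*i) $A$ is biconical;*

*ii) every point of $A\setminus B$ is a corner of $A$.*

*If, in addition, $A\setminus B$ has no accumulation point in $\mathbb{R}^n$, then $g$ can be chosen in $C^r(X)$ for any prescribed finite $r$.*

**Proof** Necessity is Theorem 5. If $A=\emptyset$, take $g=-|x|^2$. So let $A\ne\emptyset$, put $E=A\setminus B$, and fix $r\ge2$.

*The initial function.* Exhaust $X$ by compact convex sets $L_j\subset\operatorname{int}L_{j+1}$. By separation and compactness, there is a finite sum $\varphi_j$ of functions $\chi_1(\ell(x))$, with $\ell$ affine, which vanishes on $L_j$ and is at least $j$ on $L_{j+2}\setminus\operatorname{int}L_{j+1}$. Set $g_0=|x|^2+\sum_j\varphi_j$. The sum is locally finite. So $g_0$ is $C^\infty$ with positive definite Hessian, and every $g_0^a$ has compact sublevel sets.

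*The induction.* By Corollary 6, $E$ is at most countable. Arrange the points of $E$ and those of Lemma 16 in a single sequence $a_1,a_2,\dots$, with models $F_k$. The balls $D_k$ are relabelled accordingly. Given $g_{k-1}$, apply Lemma 17 with

$$a=a_k,\qquad\delta=2^{-k},\qquad Z=\{x^j:j<k,\ a_j\in E\},\qquad Y=Y_1\cup\dots\cup Y_{k-1}.$$

Denote the resulting function, compact set and point $\bar x$ by $g_k$, $U_k$ and $x^k$. Inside the neighbourhood of Lemma 17 iii), choose $Y_k$ as follows:

- if $a_k\notin A$, let $Y_k$ be a closed ball centred at $x^k$;
- if $a_k\in E$, let $Y_k=\{x^k,y^k\}$, where $g_k^{a_k}(y^k)<g_k^{a_k}(x^k)$ and $\nabla^2g_k(y^k)$ is not positive semidefinite. Such a point $y^k$ exists by Lemma 13 i).

No point of $Y_k$ is a local minimum point of any $g_k^b$. Indeed, the Hessian is not positive semidefinite there, except at $x^k$ when $a_k\in E$. That point is critical only for $b=a_k$, and then it is not a local minimum point.

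Each later function agrees with $g_k$ near $Y_k$, and $g_k\ge g_0$. So the assumptions of Lemma 17 hold at every step.

If the sequence is finite, let $g$ be the last function. Otherwise, $g_k$ and $\nabla g_k$ converge uniformly, and we let $g\in C^1(X)$ be the limit. In either case $g=g_k$ and $\nabla g=\nabla g_k$ on $Y_k$.

*Proof that $Q(g)=A$.* Lemma 12 i) gives $A\subseteq Q(g_k)$ for all $k$, hence $A\subseteq Q(g)$. If $b\notin A$, then $b\in D_k$ for some $k$ with $a_k\notin A$. On the ball $Y_k$, the function $g$ is quadratic, its Hessian is a positive multiple of $\nabla^2F_k$, and $\nabla g^b(x^k)=b-a_k$. Lemma 16 ii) and Theorem 2 ii) give $b\notin Q(g)$.

*Proof that $P(g)=B$.* If $a_k\in E$, then $x^k$ is a critical point of $g^{a_k}$ and $g^{a_k}(y^k)<g^{a_k}(x^k)$. So $P(g)\subseteq B$. Conversely, let $b\in B$ and $\nabla g^b(x)=0$. We must show that $x$ minimizes $g^b$.

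Suppose that $x$ belongs to only finitely many $U_k$. Then $x$ is critical for $g_k^b$ from some index on. It is not a point $x^j$ with $a_j\in E$, because $\nabla g(x^j)=-a_j\ne-b$. By Lemma 12 i), $x$ minimizes these functions $g_k^b$, and hence also $g^b$.

Suppose that $x$ belongs to infinitely many $U_k$. For these indices, Lemma 17 ii) gives

$$|\nabla g_{k-1}(x)+a_k|\le2^{-k},\qquad g_{k-1}^{a_k}(x)\le g_{k-1}^{a_k}(y)+2^{-k}\quad\text{for all }y\in X.$$

The first inequality shows that $a_k\to b$ along these indices. The second then yields $g^b(x)\le g^b(y)$.

*Smoothness.* Assume that $E$ has no accumulation point. Then the sequence is finite or $|a_k|\to\infty$. The gradients $\nabla g_k$ are uniformly bounded on each compact subset of $X$. By Lemma 17 ii), such a subset meets only finitely many $U_k$. So $g$ coincides locally with some $g_k$, and $g\in C^r(X)$. □

**Example 19** Let $A$ be an $n$-dimensional simplex. For every finite $r$ there is $g\in C^r(X)$ such that $g^a$ is quasiconvex exactly for $a\in A$, and fails to be pseudoconvex at all $n+1$ vertices. By Theorem 8, no $C^\infty$ function fails at even one vertex.

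**Remark 20** If $E=\emptyset$ and $A\neq\emptyset$, the function constructed above is $C^\infty$ and $A$-regular on $X$, and the points $x^k$ do not accumulate in $X$. Its two relevant properties are stable.

i) Suppose that (3) holds for $g$ on $L$. Suppose also that the gradient and Hessian of $\hat g$ differ in norm from those of $g$ by at most $\epsilon$ on $L$, where $\epsilon+2C\epsilon^2\le1/(2C)$. Since
$$(g_v+b^Tv)^2\le2(\hat g_v+b^Tv)^2+2\epsilon^2,$$
(3) holds for $\hat g$ on $L$ with constant $2C$.

ii) For every $b\in D_k$, the vector $\nabla g^b(x^k)$ is nonzero and $\nabla^2g(x^k)$ is not positive semidefinite on its orthogonal complement. Since $D_k$ is compact, this survives small changes of the gradient and Hessian at $x^k$.

### V.B. Case of infinite smoothness

We use Whitney's approximation theorem [14, Lemma 6] in the following form. Given $g\in C^2(X)$ and a continuous function $\epsilon>0$ on $X$, there is a real analytic function on $X$ whose derivatives of order at most two differ from those of $g$ by less than $\epsilon(x)$ at each $x$.

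**Theorem 21** *For every biconical set $A$ there is a real analytic function $g$ on $X$ with $P(g)=Q(g)=A$. If $B\subseteq A\subseteq\mathbb{R}^n$ and $A$ is not contained in a line, the following are equivalent:*

*i) $P(g)=B$ and $Q(g)=A$ for some $g\in C^\infty(X)$;*

*ii) $P(g)=B$ and $Q(g)=A$ for some real analytic $g$ on $X$;*

*iii) $A$ is biconical and $B=A$.*

**Proof** For $A=\emptyset$, take $-|x|^2$. Otherwise take the function of Remark 20, and cover $X$ by a locally finite family of compact sets. Remark 20 prescribes a positive tolerance on each of these sets and at each $x^k$. The requirements are locally finite, so a single positive continuous function $\epsilon$ meets them all.

The corresponding analytic approximation $\hat g$ is $A$-regular. Hence $A\subseteq P(\hat g)$, by Lemma 12 i) and Theorem 2 iii). Moreover, $Q(\hat g)$ misses every $D_k$, by Theorem 2 ii). This proves the first assertion, and shows that iii) implies ii). Clearly ii) implies i), and i) implies iii) by Theorems 5 and 8. □

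In particular, every finite set is exactly the set of linear terms which make some analytic function pseudoconvex.

### V.C. The particular case of sums of generalized ratios

The ratio of Example 3 gives two components. Sums of ratios with the same exponent already approximate every possible shape, even when the numerators are constant.

**Corollary 22** *Let $p>0$, and let $S\subset\mathbb{R}^n_+$ be compact and convex with nonempty interior. Let $A$ be nonempty and biconical, and let $D$ be a compact set disjoint from $A$. There is a finite sum*

$$\hat g(x)=\sum_j\frac{c_j}{(d_j^Tx+1)^p},\qquad c_j\in\mathbb{R},\quad d_j\in\operatorname{int}\mathbb{R}^n_+,$$

*such that $\hat g^a$ is pseudoconvex on $S$ for every $a\in A$, and is not quasiconvex on $S$ for any $a\in D$.*

**Proof** Take $g$ as in Remark 20, with $X=\mathbb{R}^n$. Finitely many balls $D_k$ cover $D$. Fix $x^0\in\operatorname{int}S$ and replace $g$ by $\lambda^{-1}g(\lambda(x-x^0))$, with $\lambda\ge1$ large. This preserves $A$-regularity and moves the corresponding points $x^k$ into $\operatorname{int}S$.

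By Remark 20, any $\hat g$ close enough to $g$ in $C^2(S)$ has the required properties. Indeed, (3) makes $\exp(C\hat g^a)$ convex on $S$ for $a\in A$, and Theorem 2 ii) excludes every $a\in D$.

It remains to show that the sums above are dense in $C^2(S)$. For small $s>0$,

$$(s\,d^Tx+1)^{-p}=\sum_{k\ge0}\binom{-p}{k}s^k(d^Tx)^k,$$

and no binomial coefficient vanishes. Letting $s\downarrow0$ and using induction on $k$, we find that the closure of the sums contains $(d^Tx)^k$ for all $k\ge0$ and $d\in\operatorname{int}\mathbb{R}^n_+$. These powers span the polynomials, which are dense in $C^2(S)$. □

Taking $A$ finite and $D$ a union of small spheres around its points, we see that the number of components is unbounded within this class.

## VI. Conclusion

On open convex sets of dimension at least two, we have described all pairs $(P(g),Q(g))$ for $C^1$ functions. We have done the same for $C^\infty$ and analytic functions when $Q(g)$ is not contained in a line. The two classes have the same sets $Q(g)$. They differ at the corners, where pseudoconvexity may fail for $C^1$ functions and, apart from the collinear case, cannot fail for $C^\infty$ ones.

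Two questions are not settled here. The first is which sets of corners with accumulation points can equal $Q(g)\setminus P(g)$ when $g$ is $C^r$, $2\le r<\infty$. The second is which sets of corners can occur when $g$ is $C^\infty$ and $Q(g)$ lies on a line.
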